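# Exact Global Optimality of the Gauss–Newton Method for Positive Univariate Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Gauss–Newton method finds the best network of a given width in an underparameterized model outside the lazy regime. The model is a shallow logistic network with scalar input, unit slopes, and trainable outer weights and biases. The labels come from a teacher of the same form that has positive weights and is at least as wide. Suppose that the inputs lie in $[-X,X]$ with $X<\operatorname{arccosh}2\approx1.317$. Then, from every initialization with positive weights and distinct biases, the Gauss–Newton flow converges to the global minimizer of the square loss at a geometric rate that depends only on $X$. Over positive networks, the result persists under label noise up to a fixed fraction of the approximation error. The threshold $\operatorname{arccosh}2$ is sharp. For noiseless labels from a strictly wider teacher, we also analyze an explicit discrete method that combines the Gauss–Newton direction with a quadrature retraction. Its iteration count is logarithmic in the relative accuracy and in two measures of the initialization, with a constant independent of the width and the data. The Gram matrix of this model is everywhere exponentially ill-conditioned in the width.

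## 1 Introduction

The appeal of the Gauss–Newton method is that it should be insensitive to the conditioning of a parameterization. Cayci (2024) gave this expectation a geometric form for underparameterized neural networks. There the Gauss–Newton flow is a Riemannian gradient flow on the manifold of predictors, so its rate is governed by the geometry of that manifold. He deduced geometric convergence to an in-class optimum, at a rate independent of the Gram matrix.

That analysis is local. The class is the image of a small ball around the initialization, and the optimum is assumed to be interior to it. Curvature is controlled by an output scale that grows like the inverse of the least Gram eigenvalue. This leaves three questions. Can Gauss–Newton find the best network in the *whole* class when the neurons have to travel? What controls the curvature if the output scale does not? Does a conditioning-free rate survive discretization?

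### 1.1 Main Contributions

We answer these questions for the networks $x\mapsto\alpha\sum_{j=1}^m c_j\sigma(x-\theta_j)$, where $\sigma$ is the logistic function. They are trained with the square loss on any $n>2m$ distinct inputs in $[-X,X]$. The teacher has the same form, positive weights and at least $m$ neurons. The student starts with positive weights and distinct biases.

- **A sharp curvature bound.** For noiseless labels, the Riemannian Hessian at every critical point has spectrum in $[2-\cosh X,\,1]$, for every width, data set and output scale (Theorem 1).

- **Convergence to the exact optimum.** For $X<\operatorname{arccosh}2$ there is exactly one critical point. A Polyak–Łojasiewicz inequality relative to the optimal risk holds on the entire manifold, with a constant depending only on $X$ (Theorem 2). This allows noise up to a fixed fraction of the approximation error. For every larger $X$, there is a width-one problem on which an open set of initializations fails (Proposition 2).

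- **An iteration bound.** For $X<\operatorname{arccosh}2$, noiseless labels and a strictly wider teacher, a damped Gauss–Newton method with an explicit retraction reaches risk $(1+\varepsilon)\mathcal R^\star$ in
$$O\big(\log(\Lambda_0\mathcal R_0/(\varepsilon\mathcal R^\star))\big)$$
iterations (Theorem 3). Here $\mathcal R_0$ and $\mathcal R^\star$ are the initial and optimal risks, and $\Lambda_0$ measures the first Gauss–Newton direction in a local norm. The implied constant depends only on $X$. By contrast, the local contraction factor of fixed-step gradient descent is exponentially close to one in $m$ (Proposition 1).

### 1.2 Related Works

**Analysis of the Gauss–Newton method.** The Riemannian formulation used here is that of Cayci (2024), whose local theorem allows multivariate inputs and general strongly convex losses. Zheng, Wang and Yang (2026) extend it to Hilbert spaces and to steps along geodesics. They also work on a small ball, under a condition involving the least singular value of the Jacobian. For overparameterized networks, Zhang, Martens and Grosse (2019) treat the kernel regime. Arbel, Menegaux and Wolinski (2023) treat the mean-field scaling from a nearly optimal output layer. Jiang et al. (2026) describe convergence in the rich regime as largely open.

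**Rational approximation.** A change of variables turns our problem into least-squares approximation of a Markov function. The closest precedent is Baratchart and Wielonsky (1993). They prove uniqueness of the critical point in every degree for the unweighted Hardy norm, when the defining measure lies in a sufficiently small interval. We follow their strategy of showing that all critical points are minima and then using topology. Baratchart and Yattselev (2009) prove uniqueness in large degrees under regularity assumptions. Leblond, Saff and Wielonsky (2002) show that weights on the circle can destroy uniqueness. Our bound holds for arbitrary weights on an interval and has the optimal constant. The remainder formula we use is of the classical multipoint Padé type (Gonchar and López, 1978).

**Positivity and interpolation.** Counting zeros in positive one-dimensional models goes back to the Markov–Krein theory (Karlin and Studden, 1966). It has been applied to superresolution (Schiebinger, Robeva and Recht, 2015) and to EM for univariate mixtures (arXiv:2612.34252). Mlinarić et al. (2023) interpret rational interpolation as a retraction in model reduction. Our retraction uses the quadrature construction of Golub and Welsch (1969). Our step size is modeled on the damped Newton step of Nesterov and Nemirovskii (1994).

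### 1.3 Notation

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $X$. The letter $C$ denotes such a constant and may change from line to line. A dot denotes a time derivative.

## 2 Problem Setting and the Gauss–Newton Dynamics

### 2.1 Supervised Learning Setting

Let $x_1,\dots,x_n\in[-X,X]$ be distinct, with $n>2m$. Let $\sigma(u)=(1+e^{-u})^{-1}$ and fix any $\alpha>0$. For $w=(c,\theta)$, define the predictor and the risk by
$$f(w)=\Big(\alpha\sum_{j=1}^m c_j\sigma(x_i-\theta_j)\Big)_{i\le n},\qquad \mathcal R(f)=\tfrac12\|f-y\|^2 .$$
Put
$$\mathcal W=\{w: c_j>0\text{ for all }j,\ \theta_1<\dots<\theta_m\},\qquad \mathcal M=f(\mathcal W),\qquad \mathcal R^\star=\inf_{\mathcal M}\mathcal R.$$

**Assumption 1 (Positive teacher).** The labels are $y=y^\circ+\xi$, where
$$y_i^\circ=\sum_{k=1}^{m^\circ}c_k^\circ\sigma(x_i-\theta_k^\circ),$$
the $c_k^\circ$ are positive, the $\theta_k^\circ$ are distinct, and $m^\circ\ge m$.

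This assumption is in force throughout. We use the constants
$$\delta=\tanh\frac X2,\qquad \kappa=2-\cosh X,\qquad K=\frac4{(1-\delta)^3},\qquad \varepsilon_0=\frac{\kappa}{12K}.$$
Note that $\cosh X-1=2\delta^2/(1-\delta^2)$.

### 2.2 Gauss–Newton Gradient Flow

With $J=\mathrm Df(w)$, the undamped flow is $\dot w=(J^\top J)^{-1}J^\top(y-f)$. In predictor space it reads
$$\dot f=P(y-f),\qquad \dot{\mathcal R}=-\|P(y-f)\|^2,\tag{1}$$
where $P$ is the orthogonal projection onto the range of $J$. We check below that $f$ is an injective immersion on $\mathcal W$. Hence (1) is the Riemannian gradient flow of $\mathcal R$ on $\mathcal M$, as in Cayci (2024).

### 2.3 Rational Coordinates

With $z=\tanh(x/2)$ and $s=\tanh(\theta/2)$,
$$\sigma(x-\theta)=\tfrac12(1+z)(1-s)\,\phi_s(z),\qquad \phi_s(z)=\frac1{1-sz}.\tag{2}$$
Dividing the $i$-th coordinate by $1+z_i$ identifies $\mathbb R^n$ isometrically with $L^2(\rho)$, where $\rho$ has mass $(1+z_i)^2$ at $z_i\in[-\delta,\delta]$. Then
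$$f=\sum_{j=1}^m a_j\phi_{s_j},\qquad y^\circ=\int\phi_s\,d\mu(s).$$
Here $a_j>0$, the *nodes* $s_j\in(-1,1)$ are distinct, and $\mu$ is a positive measure with $m^\circ$ atoms in $(-1,1)$. Equation (1) is unchanged, and $\alpha$ no longer appears.

For a monic polynomial $\pi$ of degree $k\le m$ with roots in $(-1,1)$, possibly repeated, put
$$Q(z)=z^k\pi(1/z),\qquad \mathcal T_\pi=\{M/Q^2:\deg M<2k\}.$$
Let $P_\pi$ be the orthogonal projection onto $\mathcal T_\pi$. Since $n>2m$, this space has dimension $2k$, and $P_\pi$ is continuous in $\pi$ for fixed $k$. If $\pi$ divides $\bar\pi$, then $\mathcal T_\pi\subset\mathcal T_{\bar\pi}$.

At $f\in\mathcal M$ we take $\pi(s)=\prod_j(s-s_j)$. By partial fractions, the $\phi_{s_j}$ and their derivatives $\phi'_{s_j}$ with respect to $s$ form a basis of $\mathcal T_\pi$. Thus $J$ has full rank, $P=P_\pi$ and $Pf=f$. Any $2m$ functions $\phi_s$ with distinct nodes are also independent in $L^2(\rho)$. So representations with at most $m$ neurons are unique.

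Let $F$ be a finite combination of functions $\phi_s$ and $\phi'_s$, viewed as a rational function. For smooth $\chi$, let $F[\chi]$ be the number obtained by replacing $\phi_s$ with $\chi(s)$ and $\phi_s'$ with $\chi'(s)$. For example, $y^\circ[\chi]=\int\chi\,d\mu$.

Let $\omega$ be monic of degree $2k$ with simple zeros $\zeta_i\in[-\delta,\delta]$. Put $\tilde\omega(s)=\prod_i(1-\zeta_is)$, which is positive on $[-1,1]$. If $I_\omega$ denotes interpolation from $\mathcal T_\pi$ at the $\zeta_i$, then
$$\phi_s-I_\omega\phi_s=\frac{\pi(s)^2}{\tilde\omega(s)}\,\frac{\omega}{Q^2}\,\phi_s .\tag{3}$$
Indeed, the right side vanishes at the $\zeta_i$, and $Q(z)^2-\omega(z)\pi(s)^2/\tilde\omega(s)$ equals $1-sz$ times a polynomial of degree less than $2k$.

For $k=m$ and $\deg u<2m$, put $u^\#(z)=z^{2m-1}u(1/z)$. Partial fractions give
$$F_\omega(u):=F[u/\tilde\omega]=\sum_{i=1}^{2m}\frac{u^\#(\zeta_i)}{\omega'(\zeta_i)}F(\zeta_i).\tag{4}$$
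So the functional $F_\omega$ and the values $F(\zeta_i)$ determine each other.

## 3 Gauss–Newton Dynamics in Continuous Time

Proofs omitted from this section are in Appendix A.

### 3.1 The Normal Residual

Curvature enters the Hessian only through the normal part of the residual. For a positive teacher, this part has an explicit form.

**Lemma 1 (Normal residual).** Let $\deg\pi=k\le m$, and suppose that some atom of $\mu$ is not a root of $\pi$. There is a monic $\omega$ of degree $2k$, with simple zeros in $[-\delta,\delta]$, such that
$$N:=(I-P_\pi)y^\circ=\frac{h\,\omega\,g}{Q^2},$$
where
$$h=\int\frac{\pi^2}{\tilde\omega}\,d\mu>0,\qquad d\tau=\frac{\pi^2\,d\mu}{h\tilde\omega},\qquad g=\int\phi_s\,d\tau(s).$$
On $[-\delta,\delta]$ we have $(1+\delta)^{-1}\le g\le(1-\delta)^{-1}$. The polynomial $\omega$ is the monic orthogonal polynomial of its degree for $\hat\rho=g\rho/Q^4$. Moreover, for $s\in[-1,1]$,
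$$q(s):=\langle N,\phi_s\rangle=\frac{h\,\pi(s)^2}{\tilde\omega(s)}\int\omega^2\phi_s\,d\hat\rho\ \ge0 .\tag{5}$$

At a point $f\in\mathcal M$, the symbols $N,\omega,h,\tau,g,\hat\rho$ refer to this lemma. Since $N$ vanishes at the zeros of $\omega$, (4) gives
$$(Py^\circ)_\omega=y^\circ_\omega.\tag{6}$$
Define
$$\ell_j=\frac{h\,\tilde\omega(s_j)}{a_j\pi'(s_j)^2}>0,\qquad b_j=\int\frac{d\tau(s)}{s-s_j}.$$
Every tangent vector $v=\sum_j(\dot a_j\phi_{s_j}+a_j\dot s_j\phi_{s_j}')$ satisfies
$$\dot s_j=\frac{\ell_j}{h}\,v_\omega\Big(\frac{\pi^2}{s-s_j}\Big).\tag{7}$$
By (6), the noiseless Gauss–Newton direction $P(y^\circ-f)$ therefore has $\dot s_j=\ell_jb_j$.

The next estimate takes the place of a lower bound on the Gram matrix.

**Lemma 2 (Duality).** Let $f\in\mathcal M$ with $N\ne0$. For $v\in\mathcal T_\pi$ and $\deg u<2m$,
$$|v_\omega(u)|\le\frac{\delta h}{1-\delta}\,\frac{\|v\|}{\|N\|}\,\max_{|z|\le\delta}\Big|\frac{u^\#(z)}{Q(z)^2}\Big| .$$
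If $u=\pi^2U$, then $u^\#(z)/Q(z)^2=U(1/z)/z$.

### 3.2 Curvature without Output Scaling

**Theorem 1 (Riemannian Hessian).** Let $m^\circ>m$ and $f\in\mathcal M$. Put $e=\|P(y^\circ-f)\|/\|N\|$ and suppose that $Ke<1$. Then, for every tangent vector $v$,
$$\operatorname{Hess}\mathcal R[v,v]\ge\Big(1-\frac{\cosh X-1+K\|\xi\|/\|N\|}{1-Ke}\Big)\|v\|^2 .$$
If $\xi=0$, then at every critical point
$$(2-\cosh X)\|v\|^2\le\operatorname{Hess}\mathcal R[v,v]\le\|v\|^2 .$$

For inputs in $[-1,1]$ and noiseless labels, the Riemannian condition number at a critical point is thus below $2.2$ for every width. The Euclidean condition number behaves very differently.

**Proposition 1 (Euclidean conditioning).** At every $w\in\mathcal W$, the condition number of $J^\top J$ is at least $\delta^{2-2m}/m$. The same bound holds for the parameter-space Hessian at every nondegenerate minimizer. The linearization of fixed-step gradient descent there has spectral radius at least $1-2m\delta^{2m-2}$.

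### 3.3 Convergence to the Exact Optimum

The manifold $\mathcal M$ is not closed, because weights can vanish and nodes can collide or escape. Inequality (5) keeps the flow away from these events.

**Lemma 3 (Compactness).** Suppose that $2K\|\xi\|\le\operatorname{dist}(y^\circ,\mathcal T_\pi)$ for every $\pi$ of degree at most $m$ with distinct roots. Then every trajectory exists for all $t\ge0$ and stays in a compact subset of $\mathcal W$. All its limit points are critical.

**Lemma 4 (Tangent spaces do not beat the optimum).** For every $\pi$ of degree at most $m$ with distinct roots,
$$\operatorname{dist}(y^\circ,\mathcal T_\pi)\ge\operatorname{dist}(y^\circ,\mathcal M).$$

We can now state the main result in continuous time.

**Theorem 2 (Global convergence).** Let Assumption 1 hold, let $X<\operatorname{arccosh}2$, and suppose that $\|\xi\|\le\varepsilon_0\operatorname{dist}(y,\mathcal M)$.

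(a) The risk has exactly one critical point $f^\star$ on $\mathcal M$, and $\mathcal R(f^\star)=\mathcal R^\star$. If $\xi=0$, then $f^\star$ is also optimal among width-$m$ networks with outer weights of arbitrary sign.

(b) For every $f\in\mathcal M$,
$$\|P(y-f)\|^2\ge2\varepsilon_0^2\,(\mathcal R(f)-\mathcal R^\star).$$

(c) For every $\alpha>0$ and $w_0\in\mathcal W$, the flow exists for all $t\ge0$, converges to $f^\star$, and satisfies
$$\mathcal R(f_t)-\mathcal R^\star\le \exp(-2\varepsilon_0^2t)\,(\mathcal R(f_0)-\mathcal R^\star).$$

**Proof.** We have $\operatorname{dist}(y^\circ,\mathcal M)\ge(1-\varepsilon_0)\operatorname{dist}(y,\mathcal M)$. Lemma 4 then gives $\|\xi\|\le2\varepsilon_0\operatorname{dist}(y^\circ,\mathcal T_\pi)$, so Lemma 3 applies.

Assume first that $m^\circ>m$. Write $r=y-f$, which is nonzero on $\mathcal M$, and let
$$\mathcal S=\{f\in\mathcal M:\|Pr\|\le\varepsilon_0\|r\|\}.$$
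On $\mathcal S$ we have $\|\xi\|\le\varepsilon_0\|r\|$ and $\|N\|\ge(1-2\varepsilon_0)\|r\|\ge\|r\|/2$. Therefore $Ke\le\kappa/3$ and $K\|\xi\|/\|N\|\le\kappa/6$. Theorem 1 yields
$$\operatorname{Hess}\mathcal R\succcurlyeq\tfrac\kappa2 I\quad\text{on }\mathcal S.\tag{8}$$

Every critical point lies in $\mathcal S$, so it is a nondegenerate local minimum and is asymptotically stable. By Lemma 3, every trajectory converges to one. The basins of attraction are open, disjoint, and cover the connected set $\mathcal W$. Hence there is only one critical point $f^\star$. It is a global minimizer because the risk decreases along every trajectory. A network with signed weights lies in some $\mathcal T_\pi$ with distinct roots, so Lemma 4 completes (a).

Along the flow in $\mathcal S$, (8) and (1) give
$$\frac{d}{dt}\|Pr\|^2=-2\operatorname{Hess}\mathcal R[Pr,Pr]\le-\kappa\|Pr\|^2,\qquad \frac d{dt}\|r\|^2\ge-2\varepsilon_0^2\|r\|^2 .$$
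Since $2\varepsilon_0^2<\kappa$, the set $\mathcal S$ is forward invariant. Starting the flow at $f\in\mathcal S$, we obtain
$$\mathcal R(f)-\mathcal R^\star=\int_0^\infty\|P_tr_t\|^2dt\le\|Pr\|^2/\kappa .$$
Outside $\mathcal S$ we have $\|Pr\|^2>2\varepsilon_0^2\mathcal R(f)$. This proves (b), and (c) follows from (1).

If $m^\circ=m$, then $y^\circ\in\mathcal M$, and the noise condition forces $\xi=0$. Add a teacher neuron whose weight tends to zero. Since $\mathcal R^\star$ is continuous in $y$, inequality (b) passes to the limit. Together with Lemma 3, it implies (a) and (c). ∎

The restriction on the input range cannot be relaxed.

**Proposition 2 (Sharpness).** For every $X>\operatorname{arccosh}2$, there are distinct inputs in $[-X,X]$ and a noiseless positive teacher with two neurons for which the following holds. With $m=1$, the risk along the flow stays bounded away from $\mathcal R^\star$ on a nonempty open set of initializations in $\mathcal W$.

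**Remark 1 (Rates and signs).** The global exponent $2\varepsilon_0^2$ is small, and we have not optimized it. For noiseless labels, Theorem 1 gives an asymptotic exponent of at least $2\kappa$, which is about $0.91$ for $X=1$. Positive initial weights are necessary for the parameters to converge to those of $f^\star$. A weight cannot change sign without making $J^\top J$ singular.

## 4 Gauss–Newton Dynamics in Discrete Time

A rate in continuous time does not by itself bound the number of steps. In this section $\xi=0$ and $m^\circ>m$, so $N\ne0$ throughout $\mathcal M$. We keep the usual Gauss–Newton direction and replace the straight-line parameter update by a retraction.

### 4.1 A Quadrature Retraction

At $f\in\mathcal M$, let $\Omega$ be the monic orthogonal polynomial of degree $2m$ for $\rho/Q^4$. Unlike $\omega$, it depends only on the inputs and the current nodes. Let
$$\mathcal P=\{(1\pm s)p(s)^2:\ p\ne0,\ \deg p<m\},$$
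and define the local norm of a tangent vector by
$$\|v\|_f=\max_{u\in\mathcal P}\frac{|v_\Omega(u)|}{f_\Omega(u)} .$$

**Lemma 5 (Retraction).** If $\|v\|_f<1$, there is a unique $\operatorname{Ret}_f(v)\in\mathcal M$ that agrees with $f+v$ at the zeros of $\Omega$.

**Proof.** We use the classical Gauss quadrature theorem (Karlin and Studden, 1966; Golub and Welsch, 1969). It states that a linear functional on polynomials of degree less than $2m$ that is strictly positive on $\mathcal P$ has a unique representation
$$u\mapsto\sum_{j=1}^m\lambda_ju(s_j^+),\qquad \lambda_j>0,\quad -1<s_1^+<\dots<s_m^+<1.$$
Apply this to $(f+v)_\Omega$, set $a_j^+=\lambda_j\tilde\Omega(s_j^+)$, and use (4). ∎

For a base step size $\bar\eta\in(0,1)$, the method is
$$v_k=P_k(y-f_k),\qquad \eta_k=\frac{\bar\eta}{1+\|v_k\|_{f_k}},\qquad f_{k+1}=\operatorname{Ret}_{f_k}(\eta_kv_k).\tag{GN-R}$$
An iteration requires one linear least-squares solve, $2m$ Lanczos steps to obtain $\Omega$, and three symmetric-definite eigenproblems of size $m$. Two of these give the local norm, and the third gives the quadrature rule. The teacher's parameters are never used. We assume exact arithmetic.

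### 4.2 Convergence in Discrete Time

The difficulty is to bound the number of short steps. We measure how underweighted the student is by
$$\Lambda(f)=\max\Big\{1,\ \max_{u\in\mathcal P}\frac{y_\omega(u)}{f_\omega(u)}\Big\}.$$
The next lemma, proved in Appendix B, shows that each short step reduces a combination of $\Lambda$ and the normal residual by a fixed factor.

**Lemma 6 (One step).** There are $\eta_\star,C_0>0$, depending only on $X$, with the following property. Put $\Phi=\log\Lambda+C_0\log\|N\|$. If $\bar\eta\le\eta_\star$, a step $f\mapsto f^+$ of (GN-R), with direction $v$ and step size $\eta$, satisfies

(a) $\Lambda(f)\asymp1+\|v\|_f$;

(b) $\mathcal R(f^+)\le\mathcal R(f)-\eta\|v\|^2/4$;

(c) $\Phi(f^+)\le\Phi(f)-\eta\Lambda(f)/4+C_0\eta$.

**Theorem 3 (Iteration complexity).** Let Assumption 1 hold with $\xi=0$ and $m^\circ>m$. Let $X<\operatorname{arccosh}2$ and $\bar\eta\le\eta_\star$. For every $f_0\in\mathcal M$ and $\varepsilon\in(0,1/2]$, the iterates of (GN-R) satisfy $\mathcal R(f_k)\le(1+\varepsilon)\mathcal R^\star$ whenever
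$$k\ge\frac{C}{\bar\eta}\,\log\frac{(1+\|v_0\|_{f_0})\,\mathcal R(f_0)}{\varepsilon\,\mathcal R^\star}.$$
The constant $C$ depends only on $X$.

**Proof.** The optimum is attained and $N\neq 0$ there, so $\mathcal R^\star>0$. Put $T_k=\sum_{i<k}\eta_i$. Lemma 6(b) and Theorem 2(b) give
$$\mathcal R(f_k)-\mathcal R^\star\le \exp(-\varepsilon_0^2T_k/2)\,\mathcal R(f_0).$$
By Lemma 6(a), $\eta_i\Lambda(f_i)\asymp\bar\eta$. We also have $\Lambda\ge1$ and $\|N_0\|^2\le2\mathcal R(f_0)$, while Lemma 4 gives $\|N_k\|^2\ge2\mathcal R^\star$. Summing Lemma 6(c) therefore yields
$$k\bar\eta\lesssim T_k+\log\Lambda(f_0)+\log\big(\mathcal R(f_0)/\mathcal R^\star\big).$$
For $C$ large enough, the stated bound on $k$ forces $T_k\ge2\varepsilon_0^{-2}\log(\mathcal R(f_0)/(\varepsilon\mathcal R^\star))$. ∎

**Remark 2 (Dependence on the initialization).** Suppose that the initial nodes are separated by at least $\Delta\le1$. The Lagrange interpolation formula and the bound $\max\tilde\omega/\min\tilde\omega\le \exp(2mX)$ give
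$$\Lambda(f_0)\le1+\frac{2m\,(2\exp(X)/\Delta)^{2m}\,\mu((-1,1))}{\min_ja_j(1-|s_j|)} .$$
Close initial neurons thus cost $O(m\log(2/\Delta))$ iterations at $\bar\eta=\eta_\star$, and small initial weights enter only logarithmically.

**Remark 3 (The ordinary update).** At $f^\star$, the derivative of $w\mapsto w+(J^\top J)^{-1}J^\top(y-f)$ is conjugate to $I-\operatorname{Hess}\mathcal R$. By Theorem 1, the ordinary unit-step method therefore converges locally with asymptotic factor at most $\cosh X-1$, for every width. We do not prove a global iteration bound for that update.

## 5 Conclusions

For positive univariate sigmoid networks, positivity of the teacher controls the curvature that lazy analyses control through the output scale. Below a sharp threshold on the input range, this gives exact global optimality at a rate independent of width and conditioning. With a retraction and noiseless labels, it also gives an iteration bound. The proofs rely on the scalar input and the common slope through the rational form (2). Trainable slopes, multivariate inputs and the straight-line update remain open.

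## Appendix A. Omitted Proofs from Section 3

**Proof of Lemma 1.** View $N$ as a rational function, and suppose that it has fewer than $2k$ distinct zeros in $[-\delta,\delta]$. Choose a polynomial $M$ with simple zeros exactly at the sign changes of $N$, so that $MN\ge0$ on this interval. Then $\deg M<2k$, and $\langle N,M/Q^2\rangle>0$ because $n>2k$. This contradicts $N\perp\mathcal T_\pi$.

So we may build $\omega$ from $2k$ distinct zeros of $N$, and then $P_\pi y^\circ=I_\omega y^\circ$. Integrating (3) against $\mu$ gives the formula for $N$. The bounds on $g$ hold because $\tau$ is a probability measure. The relation $N\perp\mathcal T_\pi$ says that $\int\omega M\,d\hat\rho=0$ for $\deg M<2k$. Pairing (3) with $N$ gives (5). ∎

The following estimate is used for Lemma 2 and again in Appendix B.

**Lemma 7.** Let $\nu$ be a positive measure on $[-\delta,\delta]$ with more than $2m$ support points. Let $\omega$ be its monic orthogonal polynomial of degree $2m$, with zeros $\zeta_i$.

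(a) For $\deg M<2m$ and any numbers $G_i$,
$$\Big|\sum_i\frac{G_iM(\zeta_i)}{\omega'(\zeta_i)}\Big|\le\delta\max_i|G_i|\,\frac{\|M\|_\nu}{\|\omega\|_\nu}.$$

(b) If $\omega_1$ is monic of degree $2m$, then $\tilde\omega_1/\tilde\omega-1$ and its derivative are $O(\|\omega_1-\omega\|_\nu/\|\omega\|_\nu)$ on $[-1,1]$.

**Proof.** Let $\lambda_i>0$ be the Gauss weights, so that $\|M\|_\nu^2=\sum_i\lambda_iM(\zeta_i)^2$. The coefficient of $z^{2m-1}$ in $M$ is $\sum_iM(\zeta_i)/\omega'(\zeta_i)$. Computing the norm of this functional in two ways gives
$$\sum_i\frac1{\lambda_i\omega'(\zeta_i)^2}=\frac1{\|\omega_-\|_\nu^2},$$
where $\omega_-$ is the monic orthogonal polynomial of degree $2m-1$. By minimality, $\|\omega\|_\nu\le\|z\omega_-\|_\nu\le\delta\|\omega_-\|_\nu$. Cauchy–Schwarz now proves (a).

For (b), put $M=\omega_1-\omega$. Then
$$\frac{\tilde\omega_1(s)}{\tilde\omega(s)}-1=\sum_i\frac{M(\zeta_i)}{\omega'(\zeta_i)}\,\frac{s}{1-\zeta_is}.$$
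Apply (a) to this expression and to its derivative. ∎

**Proof of Lemma 2.** Write $v=M/Q^2$. Use (4) and Lemma 7(a) with $\nu=\hat\rho$ and $G_i=u^\#(\zeta_i)/Q(\zeta_i)^2$. The claim follows from
$$\|M\|_{\hat\rho}^2=\int v^2g\,d\rho\le\frac{\|v\|^2}{1-\delta},\qquad \|N\|^2=h^2\int\omega^2g\,d\hat\rho\le\frac{h^2\|\omega\|_{\hat\rho}^2}{1-\delta}.\qquad∎$$

**Proof of Theorem 1.** Write $v=M/Q^2$ and put
$$\psi(z)=-\frac{\dot Q}{Q}=\sum_j\frac{\dot s_jz}{1-s_jz},\qquad L(z)=\sum_j\frac{\ell_j}{1-s_jz}.$$
A curve in $\mathcal M$ with velocity $v$ has acceleration $\dot M/Q^2+2\psi v$, and the first term is tangent. Hence
$$\operatorname{Hess}\mathcal R[v,v]=\|v\|^2-2\langle N,\psi v\rangle-2\langle(I-P)\xi,\psi v\rangle.\tag{9}$$

*Step 1: reduction to a pointwise bound.* Let $\beta_j=M^\#(s_j)/\tilde\omega(s_j)$. Since $M^\#(s_j)=a_j\dot s_j\pi'(s_j)^2$, we have $h\dot s_j=\ell_j\beta_j$. The function $(zM-\beta_j\omega)\phi_{s_j}$ is a polynomial of degree less than $2m$. Orthogonality therefore gives
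$$\int\omega\,zM\,\phi_{s_j}\,d\hat\rho=\beta_j\int\omega^2\phi_{s_j}\,d\hat\rho .$$
By Cauchy–Schwarz in $L^2(\phi_{s_j}\hat\rho)$, it follows that $\beta_j^2\int\omega^2\phi_{s_j}d\hat\rho\le\int z^2M^2\phi_{s_j}d\hat\rho$. Consequently
$$0\le\langle N,\psi v\rangle=\sum_j\ell_j\beta_j^2\int\omega^2\phi_{s_j}\,d\hat\rho\le\int z^2g(z)L(z)\,v^2\,d\rho.\tag{10}$$

*Step 2: the pointwise bound.* We claim that
$$g(z_0)L(z_0)\le\frac1{(1-z_0^2)(1-Ke)}\qquad\text{for }|z_0|\le\delta.\tag{11}$$
Define
$$Y(s)=\frac1{L(z_0)}\sum_j\frac{\ell_j}{s-s_j},\qquad U(s)=\frac{1}{1-z_0s}\Big(1+\frac{1-s^2}{1-z_0^2}\,Y(s)^2\Big).$$
Since $Y(1/z_0)=z_0$, the bracket vanishes at $s=1/z_0$. If $z_0=0$, it vanishes at infinity. Thus $u=\pi^2U$ is a polynomial of degree less than $2m$.

On $[-1,1]$ we have $u\ge\pi^2/(1-z_0s)$, so $y^\circ_\omega(u)\ge hg(z_0)$. Evaluating $u$ at the nodes gives
$$f_\omega(u)=\frac{h}{(1-z_0^2)L(z_0)^2}\sum_j\frac{(1-s_j^2)\,\ell_j}{1-z_0s_j}\le\frac h{(1-z_0^2)L(z_0)} .$$

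To compare these two numbers, put $G(z)=(1-z^2)L(z)^2$. Then
$$\frac{U(1/z)}z=\frac{1-G(z)/G(z_0)}{z-z_0}.$$
In the variable $x=2\operatorname{artanh}z$, the function $\sqrt G$ is a positive combination of the functions $1/\cosh((x-\theta_j)/2)$. Hence $\log G$ is $1$-Lipschitz in $x$, and
$$|1-G(z)/G(z_0)|\le \exp|x-x_0|-1\le\frac{2|z-z_0|}{(1-\delta)^2}.$$
Apply Lemma 2 to $P(y^\circ-f)$ and use (6). This gives
$$g(z_0)\le\frac1{(1-z_0^2)L(z_0)}+\frac{2\delta e}{(1-\delta)^3}.$$
Since $g\ge1/2$, the last term is at most $Ke\,g(z_0)$. This proves (11). Combining it with (10),
$$0\le2\langle N,\psi v\rangle\le\frac{\cosh X-1}{1-Ke}\,\|v\|^2 .$$

*Step 3: the noise term.* By (7) and Lemma 2,
$$|\dot s_j|\le\frac{\ell_j\,\delta\,\|v\|}{(1-\delta)^2\|N\|}.$$
By (11) and $g\ge(1+\delta)^{-1}$, we have $L\le((1-\delta)(1-Ke))^{-1}$. Hence, on $[-\delta,\delta]$,
$$2|\psi|\le\frac{K\|v\|}{(1-Ke)\|N\|}.$$
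Substituting in (9) proves the first assertion. If $\xi=0$ and $f$ is critical, then $e=0$, and the second assertion follows. ∎

**Proof of Proposition 1.** Let $B_{ij}=\sigma(x_i-\theta_j)$. Expand $\phi_{s_j}(z_i)$ in (2) as a geometric series and keep $m-1$ terms. The result is a matrix of rank less than $m$, and the remainder has entries $(z_is_j)^{m-1}B_{ij}$. The least singular value of $B$ is therefore at most $\delta^{m-1}\sqrt m\,\|B\|$.

The matrix $\alpha^2B^\top B$ is a principal block of both $J^\top J$ and the parameter-space Hessian, so interlacing gives the bounds on the condition numbers. For a Hessian with condition number $\varkappa$, every fixed step gives spectral radius at least $(\varkappa-1)/(\varkappa+1)\ge1-2/\varkappa$. ∎

**Proof of Lemma 3.** Suppose that $s_j$ lies strictly to the right of all teacher atoms. Since $m^\circ\ge m$, Lemma 1 applies, and $b_j\le-1/2$. By (7) and Lemma 2,
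$$\frac{\dot s_j}{\ell_j}\le-\frac12+\frac{\delta\|\xi\|}{(1-\delta)^2\|N\|}<0 .$$
The same argument applies on the left, so all nodes stay in a compact subinterval of $(-1,1)$. The weights are bounded because the risk decreases and $\phi_s\ge1/2$. The speed $\|\dot f\|$ is also bounded.

Suppose that the parameters have a limit point outside $\mathcal W$. Its predictor $\bar f$ is a positive network with $k<m$ distinct nodes, where $k=0$ is allowed. Let $\pi_0$ be its node polynomial, and write $N_0=(I-P_{\pi_0})y^\circ=h_0\omega_0g_0/Q_0^2$. By (5),
$$\langle N_0,\bar f\rangle=0,\qquad\langle N_0,f\rangle>0\quad\text{for all }f\in\mathcal M.\tag{12}$$

Take any sequence of trajectory points tending to $\bar f$. Along a subsequence, their node polynomials converge to a polynomial $\bar\pi$ of degree $m$. By uniqueness of representations, $\pi_0$ divides $\bar\pi$. Let $s'$ be a root of $\bar\pi/\pi_0$. Then $F=\omega_0\phi_{s'}/Q_0^2$ belongs to $\mathcal T_{\bar\pi}$, and
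$$\frac{1-\delta}{1+\delta}\le\frac{N_0}{h_0F}\le\frac{1+\delta}{1-\delta}.$$
Projecting onto $F$ shows that
$$\|P_{\bar\pi}N_0\|\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\|N_0\|\ge\frac{\|N_0\|}K.$$
Since $\mathcal T_{\pi_0}\subset\mathcal T_{\bar\pi}$, along the subsequence we get
$$\langle N_0,\dot f\rangle\longrightarrow\|P_{\bar\pi}N_0\|^2+\langle P_{\bar\pi}N_0,\xi\rangle\ge\frac{\|N_0\|^2}{2K^2}.$$
Hence $\langle N_0,\dot f\rangle$ is bounded below by a positive constant whenever the trajectory is in some fixed neighborhood of $\bar f$.

If the existence time were finite, bounded speed would force $f_t$ to converge to such an $\bar f$. Then $\langle N_0,f_t\rangle$ would be eventually increasing, yet positive and convergent to zero by (12). This is impossible, so the flow is global.

If such an $\bar f$ were a limit point as $t\to\infty$, bounded speed would make the trajectory spend infinite time in that neighborhood. This contradicts $\int_0^\infty\|\dot f\|^2dt\le\mathcal R(f_0)$. The trajectory is therefore precompact in $\mathcal W$. Its limit points are critical by LaSalle's principle. ∎

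**Proof of Lemma 4.** By adding roots, we may assume that $\deg\pi=m$. Run the flow with labels $y^\circ$ from these nodes and any positive weights. Lemma 3 applies with $\xi=0$.

Let $E=\frac12\operatorname{dist}(y^\circ,\mathcal T_\pi)^2$, regarded as a function of the nodes. The coefficient of $\phi'_{s_j}$ in $Py^\circ$ is $a_j\dot s_j$. The envelope theorem and $N\perp\phi'_{s_j}$ give $\partial_{s_j}E=-a_j\dot s_jq''(s_j)$. By (5), $q''(s_j)\ge0$; this is also true when $N=0$. Thus
$$\dot E=-\sum_ja_j\dot s_j^2\,q''(s_j)\le0 .$$
At a critical limit point $\bar f\in\mathcal M$ we have $Py^\circ=\bar f$. So the initial value of $E$ is at least $\frac12\|y^\circ-\bar f\|^2$. ∎

**Proof of Proposition 2.** Here $\delta^2>1/3$. Choose $s_0\in(0,1)$ with $H:=(1-s_0^2\delta^2)^{-1}>3/2$, and let $y=(\phi_{s_0}+\phi_{-s_0})/2$. For now, let $\rho$ have mass $1$ at $0$ and mass $\epsilon/2$ at each of $\pm\delta$.

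Put $D(s)=\min_a\|y-a\phi_s\|^2$ for $s\in[-1,1]$. The minimizing $a$ is positive. As $\epsilon\to0$, the function $D/\epsilon$ converges uniformly to
$$\Big(H-\frac1{1-\delta^2s^2}\Big)^2+\frac{\delta^2s^2}{(1-\delta^2s^2)^2}=(H-1)^2+(3-2H)\delta^2s^2+O(s^4).$$
Fix $\epsilon$ so small that the even function $D$ satisfies $\min D<D(0)$.

Now add a small positive multiple of $\phi_{s_0}-\phi_{-s_0}$ to $y$. The teacher remains positive. Since $\langle\phi_{s_0}-\phi_{-s_0},\phi_s\rangle$ has the sign of $s$, we obtain
$$\min_{[0,1]}D<\min_{[-1,0]}D<D(0).$$
These inequalities persist under scaling of $\rho$ and under small weak perturbations of it. Multiples of the data measures of Section 2.3 are weakly dense among positive measures on $[-\delta,\delta]$. So the inequalities hold for some set of distinct inputs.

A trajectory that starts with $s<0$ and $2\mathcal R<D(0)$ can never reach $s=0$. Its risk remains at least $\frac12\min_{[-1,0]}D>\mathcal R^\star$. ∎

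## Appendix B. Omitted Proofs from Section 4

**Proof of Lemma 6.** No implied constant below depends on $\bar\eta$, which we take sufficiently small. Recall that $v=P(y-f)$ has $\dot s_j=\ell_jb_j$ and $v_\omega=y_\omega-f_\omega$. Put
$$A=\sum_j\ell_jb_j^2,\qquad S=\sum_j\frac{\ell_j}{1-s_j^2},\qquad\Theta=\sqrt{SA}.$$

Every polynomial of degree less than $m$ has the form $p=\pi\sum_je_j/(s-s_j)$. We call the $e_j$ its coordinates. For $u=(1\pm s)p^2$,
$$f_\omega(u)=h\sum_j(1\pm s_j)\frac{e_j^2}{\ell_j},\qquad h\int(1\pm s)\frac{p^2}{\pi^2}\,d\tau\le y_\omega(u)\le\Lambda f_\omega(u).\tag{13}$$
Averaging over the two signs gives the same relations without the factors $1\pm s$.

Let $p_0$ have coordinates $\dot s_j$, and let $p_\pm$ have coordinates $\ell_j/(1\pm s_j)$. Direct calculation gives
$$f_\omega(p_0^2)=hA,\qquad f_\omega((1\pm s)p_\pm^2)\le2hS,\qquad(1+s)p_+-(1-s)p_-=2S\pi.\tag{14}$$
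For $\deg p<m$, we also have
$$v_\omega(\pi p)=f_\omega(p_0p),\qquad v_\Omega(\pi p)=f_\Omega(p_0p).\tag{15}$$

*Step 1: bounds in terms of $\Lambda$.* By (13), $A=\int(p_0/\pi)\,d\tau\le\sqrt{\Lambda A}$. Next, divide the last identity in (14) by $\pi$ and take norms in $L^2(\tau)$. By (13) this gives $2S\le4\sqrt{\Lambda S}$. Hence
$$A\le\Lambda,\qquad S\le4\Lambda,\qquad\Theta\le2\sqrt{\Lambda A}\le2\Lambda.\tag{16}$$

*Step 2: comparison of $\omega$ and $\Omega$.* The measures $\hat\rho$ and $\rho/Q^4$ are comparable, and each of the two polynomials minimizes its own norm among monic polynomials. Thus $\|\omega\|\asymp\|\Omega\|$ in either norm. Apply Lemma 7(b) in both directions. It shows that $\chi=(\tilde\omega/\tilde\Omega)^{1/2}$ satisfies $\chi\asymp1$ and $|\chi'|\lesssim1$ on $[-1,1]$.

Given $u=(1\pm s)p^2$, let $\bar p$ have coordinates $e_j/\chi(s_j)$, and put $\bar u=(1\pm s)\bar p^2$. The map $u\mapsto\bar u$ is a bijection of $\mathcal P$, and $f_\Omega(\bar u)=f_\omega(u)$. We have $\chi\bar p-p=\pi D$, where
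$$D(s)=\sum_je_j\,\frac{\chi(s)/\chi(s_j)-1}{s-s_j},\qquad\sup_{[-1,1]} D^2\lesssim\Big(\sum_j|e_j|\Big)^2\le\frac{2Sf_\omega(u)}h .\tag{17}$$
Therefore
$$\frac{\bar u}{\tilde\Omega}-\frac u{\tilde\omega}=\frac{(1\pm s)\,\pi D\,(2\chi\bar p-\pi D)}{\tilde\omega}.\tag{18}$$
Applying $v$ to (18) gives $2h\sum_j(1\pm s_j)D(s_j)e_jb_j$. By Cauchy–Schwarz, (13) and (17), this is $O(\Theta)f_\omega(u)$. Thus
$$\frac{v_\Omega(\bar u)}{f_\Omega(\bar u)}=\frac{y_\omega(u)}{f_\omega(u)}-1+O(\Theta).\tag{19}$$

*Step 3: proof of (a).* Relations (16) and (19) give $\|v\|_f\lesssim\Lambda$. For the converse, (14) gives
$$2S\,v_\Omega(\pi p_0)=v_\Omega((1+s)p_+p_0)-v_\Omega((1-s)p_-p_0).$$
By (15), the left side is $\asymp hSA$. The definition of $\|v\|_f$ bounds two quadratic forms, and hence the associated symmetric bilinear forms. So by (14), the right side is $\lesssim\|v\|_f\,h\sqrt{SA}$.

It follows that $\Theta\lesssim\|v\|_f$, and then (19) gives $\Lambda\lesssim1+\|v\|_f$. This proves (a). In particular,
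$$\eta\Lambda\asymp\bar\eta,\qquad\beta:=\eta(\Theta+A)\lesssim\bar\eta .$$

*Step 4: the new nodes.* Write $\pi^+=\pi-p_1$, and let $d_j$ be the coordinates of $p_1$. For $\deg p<m$ we have $f^+_\Omega(\pi^+p)=0$. Also $f^+_\Omega=f_\Omega+\eta v_\Omega$ by construction. With (15), this gives
$$f_\Omega((p_1-\eta p_0)p)=-\eta v_\Omega(p_1p).$$
Since $\eta\|v\|_f\le\bar\eta$, taking $p=p_1-\eta p_0$ yields $f_\Omega((p_1-\eta p_0)^2)\le\bar\eta^2f_\Omega(p_1^2)$. In coordinates,
$$\sum_j\frac{(d_j-\eta\dot s_j)^2}{\ell_j}\lesssim\bar\eta^2\eta^2A,\qquad\sum_j\frac{d_j^2}{\ell_j}\lesssim\eta^2A,\qquad\sum_j|d_j|\lesssim\eta\Theta.\tag{20}$$
Because $\pi=p_1$ at the new nodes, we also get
$$f^+[\pi^2/\tilde\omega]\asymp f^+[\pi^2/\tilde\Omega]=f^+_\Omega(p_1^2)\lesssim\eta^2hA.\tag{21}$$

*Step 5: proof of (b).* Let $Z=f^+-f-\eta v$. By construction, $f+\eta v$ is the interpolant of $f^+$ from $\mathcal T_\pi$ at the zeros of $\Omega$. So (3) and (21) give
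$$\|Z\|\lesssim\eta^2hA\,\|\Omega/Q^2\|\asymp\eta^2A\|N\|.$$
On the other hand, Lemma 2 and $\sum_j|\dot s_j|\le\Theta$ give
$$hA=v_\omega(\pi p_0)\lesssim h\Theta\|v\|/\|N\|.$$
Hence $\|Z\|\lesssim\eta^2\Theta\|v\|\lesssim\bar\eta\,\eta\|v\|$, so $\|Z\|\le\eta\|v\|/2$. Moreover, $\langle N,Z\rangle=\langle N,f^+\rangle\ge0$ by (5). Since $y-f^+=N+(1-\eta)v-Z$,
$$\|y-f^+\|^2\le\|N\|^2+(1-\eta/2)^2\|v\|^2 .$$
As $\|y-f\|^2=\|N\|^2+\|v\|^2$, this proves (b).

*Step 6: decrease of the normal residual.* We have $Q^+=(1-\psi)Q$, where now $\psi=\sum_jd_jz/(1-s_jz)=O(\eta\Theta)$. Interpolate $y$ from $\mathcal T_{\pi^+}$ at the zeros of the old polynomial $\omega$. By (3), the remainder is
$$N_1=\frac{h\,\omega\,g_1}{(Q^+)^2},\qquad g_1=\frac1h\int\frac{(\pi-p_1)^2}{\tilde\omega}\,\phi_s\,d\mu(s).$$
Expand the square and use
$$\frac1{(s-s_j)(1-sz)}=\frac1{1-s_jz}\Big(\frac1{s-s_j}+\frac z{1-sz}\Big).$$
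This gives $g_1=(1-2\psi)g-\Gamma$, with
$$\Gamma=2\sum_j\frac{d_jb_j}{1-s_jz}-\frac1h\int\frac{p_1^2}{\tilde\omega}\,\phi_s\,d\mu(s).$$
By (20), the first term equals $2\eta\sum_j\ell_jb_j^2/(1-s_jz)+O(\bar\eta\eta A)$. By (13) and (20), the second term is $O(\Lambda\eta^2A)=O(\bar\eta\eta A)$. Therefore $\Gamma\asymp\eta A$, uniformly on $[-\delta,\delta]$. It follows that
$$\frac{N_1}{N}=1-\frac{\psi^2+\Gamma/g}{(1-\psi)^2}\in[1-C\beta,\ 1-\eta A/C].\tag{22}$$
Since $\|N^+\|\le\|N_1\|$,
$$\log\|N^+\|\le\log\|N\|-\eta A/C.\tag{23}$$

*Step 7: stability of $\omega$.* For $\deg M<2m$, relation (22) and $N\perp\mathcal T_\pi$ give
$$|\langle N_1,M/(Q^+)^2\rangle|\lesssim\beta\,\|N\|\,\|M/(Q^+)^2\|.$$
Hence $\|P^+N_1\|\lesssim\beta\|N\|$. As rational functions, $N^+=N_1-P^+N_1$, and so $\|N^+\|\asymp\|N\|$.

Write $P^+N_1=M_1/(Q^+)^2$ and evaluate this identity at the zeros $\zeta_i$ of $\omega$. This gives
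$$h^+g^+(\zeta_i)\,(\omega^+-\omega)(\zeta_i)=-M_1(\zeta_i).$$
Both $\omega^+-\omega$ and $M_1$ have degree less than $2m$, and $g^+\asymp1$. Gauss quadrature for $\hat\rho$ therefore yields
$$h^+\|\omega^+-\omega\|_{\hat\rho}\lesssim\|M_1\|_{\hat\rho}\lesssim\beta\|N^+\|\asymp\beta h^+\|\omega^+\|_{\hat\rho}.$$
Since $\beta$ is small, $\|\omega^+-\omega\|_{\hat\rho}\lesssim\beta\|\omega\|_{\hat\rho}$. By Lemma 7(b),
$$\tilde\omega^+/\tilde\omega=1+O(\beta)\quad\text{on }[-1,1].\tag{24}$$

*Step 8: proof of (c).* Apply the positive functional $f^+$ to (18). Use Cauchy–Schwarz, (17), (21) and $f^+_\Omega(\bar u)\le2f_\omega(u)$. The result is
$$|f^+_\Omega(\bar u)-f^+_\omega(u)|\lesssim(\eta\Theta+\eta^2\Theta^2)f_\omega(u)\lesssim\eta\Theta f_\omega(u).$$
Together with (19), this shows that every $u\in\mathcal P$ satisfies
$$f^+_\omega(u)\ge(1-\eta-C\eta\Theta)f_\omega(u)+\eta y_\omega(u)\ge\frac{1+\eta\Lambda-\eta-C\eta\Theta}{\Lambda}\,y_\omega(u).$$
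The functionals $y$ and $f^+$ are positive, and $u\ge0$. So by (24), replacing $\omega$ by $\omega^+$ changes the ratio $y_\omega(u)/f^+_\omega(u)$ by a factor $1+O(\beta)$. Taking logarithms and using $\eta\Lambda\lesssim\bar\eta$, we obtain
$$\log\Lambda^+\le\log\Lambda-\tfrac12\eta\Lambda+C\eta(1+\Theta+A).$$
This remains valid when $\Lambda^+=1$. For $C\ge1$ and small $\bar\eta$, the right side is nonnegative both when $\Lambda\le2$ and when $\Lambda>2$.

Finally, (16) gives $C\Theta\le\Lambda/4+4C^2A$, so
$$\log\Lambda^+\le\log\Lambda-\tfrac14\eta\Lambda+C\eta+C\eta A.$$
Adding a sufficiently large multiple $C_0$ of (23) cancels the last term and proves (c). ∎
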